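# A short proof of the error bounds for A/B experiments with sampled trigger intensity

Claude

*Autonomous unpublished manuscript*

## Abstract

An A/B experiment can be evaluated by regressing each product's response on its *trigger intensity*, the fraction of its observations on which the treatment and control models disagree. Das, Lee and Sinha estimate this fraction from $m$ observations per product. Their main theorem bounds the resulting bias and excess variance by explicit quantities of order $1/m$. We prove both bounds in a few lines. One orthogonal weight extracts the only regression coefficient that matters, and one trial fit bounds the residual variance. The argument improves the bias bound from $\beta_2/(m-1)$ to $\beta_2/m$ and also covers sampling without replacement. The original theorem further asserts that sampling always increases the variance. That assertion is false, and we give the exact condition under which it holds.

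## 1 Introduction

In many online experiments, the treatment and control models give the same output on most observations. The remaining observations, called *triggers*, carry the whole treatment effect. Identifying every trigger (*full knowledge*) requires running both models on all traffic. Das, Lee and Sinha [1] instead inspect $m$ observations per product (*partial knowledge*). Their main result [1, Theorem 6.2] bounds what this costs in the bias and variance of the estimated average treatment effect (ATE).

Their proof [1, Appendices B–D] inverts a $3\times3$ moment matrix and propagates an error matrix through all three regression coefficients. It then expands the residuals with an $N\times N$ projection, where $N$ is the number of products, and approximates their variance by a trace calculation. Two separate chains of inequalities finish the argument.

Most of this can be avoided. Only one coefficient is needed, and randomization isolates it. The residual variance need not be computed, because it is a minimum and any trial fit bounds it from above. The contributions of this note are:

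**1)** A short, self-contained proof of both bounds (Theorem 5.1). Appendix A is the entire proof, and it uses no result of [1].

**2)** A smaller constant in the bias bound, under a weaker sampling assumption.

**3)** A counterexample to the clause that partial knowledge always has the larger variance, and an exact replacement for it (Theorem 5.2).

## 2 Related Works

Deng and Hu [2] study how a triggered analysis translates into an overall treatment effect. The sampled method, the response model and the two bounds considered here are due to [1]. We know of no other proof of these bounds. The elementary moment estimates in Eq. (6) below are close to those of [1, Appendix D]. Our simplification lies mainly in removing the regression calculations that lead up to them.

The tools we use are standard. Reading off one coefficient from a variable orthogonal to the other regressors goes back to Frisch and Waugh [3]. In a randomized trial, such a variable is obtained by multiplying a covariate by the treatment indicator coded as $\pm1$. This is the modified covariate of Tian, Alizadeh, Gentles and Tibshirani [4].

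Attenuation of a slope by a noisy regressor is classical [5]. For a single regressor, it is also known that the reported standard error can move in either direction while the $t$-ratio shrinks [6]. Theorem 5.2 is the analogue for the present model.

## 3 Customer response model

We use the model of [1], written for a generic product. Let $r\in[0,1]$ be its trigger intensity and $T\in\{0,1\}$ its treatment assignment. The average customer response is

$$
y=\beta_0+\beta_1r+\beta_2Tr+\eta. \tag{1}
$$

The estimated intensity is $r'=r+\epsilon\in[0,1]$. The assignment $T$ is a fair coin, independent of $(r,r')$. The noise has finite variance and satisfies $E[\eta\mid r,r',T]=0$.

| Symbol | Definition |
|---|---|
| $\mu,\ s,\ v$ | $E[r]$, $E[r^2]$ and $\operatorname{Var}(r)=s-\mu^2$ |
| $q$ | $E[\epsilon^2]$ |
| $\sigma^2$ | $E[\eta^2]$ |
| $\rho$ | the ATE, $E[\beta_2r]=\beta_2\mu$ |
| $C$ | $E[(\beta_1+\beta_2T)^2]=(\beta_1+\beta_2/2)^2+\beta_2^2/4$ |

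## 4 Evaluation methods

**Partial knowledge.** The response is regressed by ordinary least squares (OLS) on $\mathbf x=(1,r',Tr')^\top$, with coordinates indexed by $0,1,2$. Let $\mathbf G=E[\mathbf x\mathbf x^\top]$. This matrix is invertible when $r'$ is not constant: if $\mathbf a^\top\mathbf x=0$ almost surely, the control group forces $a_0=a_1=0$, and the treatment group then forces $a_2=0$.

The OLS coefficients and residual variance are

$$
\mathbf b=\mathbf G^{-1}E[\mathbf xy],\qquad \tau^2=\min_{\mathbf a}E[(y-\mathbf a^\top\mathbf x)^2]. \tag{2}
$$

The estimated ATE and its OLS variance are

$$
\rho'=E[r']\,b_2,\qquad V'=E[r']^2\,\tau^2\,(\mathbf G^{-1})_{22}. \tag{3}
$$

**Full knowledge.** This is the case $r'=r$. The fit is then $\boldsymbol\beta=(\beta_0,\beta_1,\beta_2)^\top$, with residual variance $\sigma^2$. We write $V$ for the variance in Eq. (3) in this case.

The quantities $\rho'$, $V'$ and $V$ are written $E[\hat\rho']$, $\sigma^2(\hat\rho')$ and $\sigma^2(\hat\rho)$ in [1]. We keep the conventions of that paper: averages over products are identified with expectations, and "variance" means the conventional OLS variance with the factor $1/N$ omitted.

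These conventions have a precise meaning. For $N$ i.i.d. products, $\rho'$ and $V'$ are the almost sure limits of the OLS estimate of the ATE and of $N$ times its reported variance. This follows from the strong law of large numbers, since Eqs. (2) and (3) are continuous functions of the second moments of $(\mathbf x,y)$.

## 5 Trigger intensity estimation

### 5.1 Bounds on bias and variance

Let $r'$ be the fraction of triggers among $m$ randomly chosen observations of the product. Then

$$
E[\epsilon\mid r]=0,\qquad E[\epsilon^2\mid r]\le\frac{r(1-r)}m. \tag{4}
$$

Independent sampling, the case treated in [1], gives equality. Sampling without replacement also satisfies Eq. (4).

**Theorem 5.1.** *Assume Eq. (4), with $m\ge1$ and $v>0$, and put $\delta=\mu q/(s+q)$. Then $\delta$ and $4\mu\delta$ both lie in $[0,1/m)$, and the following hold.*

*a) The bias is $\rho-\rho'=\beta_2\delta$. In particular, for $\beta_2>0$,*

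$$
0\le\rho-\rho'<\frac{\beta_2}{m},
$$

*and the first inequality is strict whenever $q>0$.*

*b) The variances satisfy*

$$
V'-V\le4\mu\delta\left(C-\frac{\sigma^2}{s}\right). \tag{5}
$$

*In particular,*

$$
V'-V<\frac1m\left[\left(\beta_1+\frac{\beta_2}2\right)^2+\frac{\beta_2^2}4\right],
$$

*except when $C=q\sigma^2=0$, in which case both sides are zero.*

*Proof.* See Appendix A. ∎

For $m>1$ and $v>0$, the two bounds stated in [1, Theorem 6.2] are $\rho-\rho'<\beta_2/(m-1)$ and $V'-V<C/m$. Theorem 5.1 gives each of them in every case in which it is true. The first tacitly requires $\beta_2>0$, since part a shows that it fails for $\beta_2\le0$. For either sign of $\beta_2$, the estimate shrinks toward zero by at most $|\beta_2|/m$.

### 5.2 Direction of the change in variance

The statement in [1] also includes the clause $V'>V$. By Eq. (5), the opposite holds whenever $q>0$ and $\sigma^2>Cs$. The next result settles the comparison. It is not needed for Theorem 5.1.

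**Theorem 5.2.** *Under the assumptions of Theorem 5.1, put*

$$
K=\left(\beta_1+\frac{\beta_2}2\right)^2\frac v{v+q}+\frac{\beta_2^2}4\,\frac s{s+q}.
$$

*a) The residual variance is $\tau^2=\sigma^2+Kq$, and $V'-V=4\mu\delta\,(K-\sigma^2/s)$. Thus $V'>V$ if and only if $q>0$ and $\sigma^2<Ks$.*

*b) If $\sigma^2>0$, then $\rho'^2/V'\le\rho^2/V$.*

*Proof.* See Appendix B. ∎

Sampling therefore never lowers the residual variance and never improves the signal-to-noise ratio. It can lower the variance of the estimate, because it shrinks the estimate itself.

## 6 Numerical example

Let $r$ equal $1/4$ or $3/4$ with equal probability, and take $m=2$ independent samples. Let $\beta_1=0$, $\beta_2=1$ and $\sigma^2=1$. Then

$$
\mu=\tfrac12,\qquad s=\tfrac5{16},\qquad q=\tfrac3{32},\qquad \delta=\tfrac3{26},\qquad C=\tfrac12.
$$

Eq. (5) gives

$$
V'-V\le\frac3{13}\left(\frac12-\frac{16}5\right)=-\frac{81}{130}<0.
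$$

All hypotheses of [1, Theorem 6.2] hold, so its clause $V'>V$ is false.

The conclusion is the same if one uses the approximation $\tau^2\approx\sigma^2+Cq$ of [1, Theorem 5.4c]. Substituting that value for $\tau^2$ turns Eq. (5) into an equality. Hence both Theorem 5.1 and this counterexample also apply to the variance formula exactly as written in [1].

## 7 Conclusion

Both costs of sampling triggers are controlled by one number, $\delta<1/m$. The bias equals $\beta_2\delta$, and the excess variance is at most $4\mu\delta C$. The first fact follows from randomization and the second from the minimizing property of least squares. The excess variance can be negative, and this happens in the low signal-to-noise regime that motivates trigger analysis.

## A Proof of Theorem 5.1

By Eq. (4), $E[\epsilon]=E[r\epsilon]=0$ and $q\le(\mu-s)/m$. Hence $E[r']=\mu$, $E[rr']=s$ and $E[r'^2]=s+q$. Since $0<\mu^2<s$, the variable $r'$ is not constant, and

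$$
0\le\mu\delta=\frac{\mu^2}{s+q}\,q\le q<\frac{\mu(1-\mu)}m. \tag{6}
$$

Therefore $\delta<1/m$ and $4\mu\delta<1/m$.

### A.1 Proof of Theorem 5.1: part a

Consider the weight

$$
w=\frac{2(2T-1)\,r'}{s+q}=\mathbf c^\top\mathbf x,\qquad \mathbf c=\frac{(0,-2,4)^\top}{s+q}.
$$

Because $T$ is a fair coin independent of $(r,r')$, each $f\in\{1,r,r'\}$ satisfies

$$
E[wf]=0,\qquad E[wTf]=\frac{E[r'f]}{s+q}. \tag{7}
$$

Thus $\mathbf G\mathbf c=E[\mathbf xw]=(0,0,1)^\top$, so $\mathbf c$ is the last column of the symmetric matrix $\mathbf G^{-1}$. By Eqs. (1) and (7) and $E[w\eta]=0$,

$$
b_2=\mathbf c^\top E[\mathbf xy]=E[wy]=\frac{\beta_2s}{s+q}.
$$

Hence $\rho-\rho'=\mu(\beta_2-b_2)=\beta_2\delta$. ∎

### A.2 Proof of Theorem 5.1: part b

The last entry of $\mathbf c$ is $4/(s+q)$, so $V'=4\mu^2\tau^2/(s+q)$. The case $r'=r$ gives $V=4\mu^2\sigma^2/s$.

Now try $\mathbf a=\boldsymbol\beta$ in the minimum of Eq. (2). Since $E[\eta\mid r,r',T]=0$ and $T$ is independent of $\epsilon$,

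$$
\tau^2\le E\big[(\eta-(\beta_1+\beta_2T)\epsilon)^2\big]=\sigma^2+Cq.
$$

Therefore

$$
V'-V\le4\mu^2\left(\frac{\sigma^2+Cq}{s+q}-\frac{\sigma^2}s\right)=4\mu\delta\left(C-\frac{\sigma^2}s\right). \tag{8}
$$

If $C>0$, the right side is less than $C/m$, because $4\mu\delta<1/m$. If $C=0$ and $q\sigma^2>0$, it is negative. If $C=q\sigma^2=0$, then $r'=r$ or $\tau^2=\sigma^2=0$, so $V'=V$. ∎

## B Proof of Theorem 5.2

### B.1 Proof of Theorem 5.2: part a

Put $S=2T-1$ and $\gamma=\beta_1+\beta_2/2$. Then

$$
y-E[y]=\gamma(r-\mu)+\tfrac12\beta_2Sr+\eta,
$$

and the three terms on the right are orthogonal.

The span of the regressors has the orthogonal basis $1,\ r'-\mu,\ Sr'$. The last two elements have squared norms $v+q$ and $s+q$. Their inner products with $y$ are $\gamma v$ and $\beta_2s/2$. By Pythagoras,

$$
\tau^2=\sigma^2+\gamma^2v+\frac{\beta_2^2s}4-\frac{\gamma^2v^2}{v+q}-\frac{\beta_2^2s^2}{4(s+q)}=\sigma^2+Kq.
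$$

So Eq. (8) holds with equality when $C$ is replaced by $K$. ∎

### B.2 Proof of Theorem 5.2: part b

The formulas for $b_2$, $V'$ and $V$ in Appendix A give

$$
\frac{\rho'^2}{V'}=\frac s{s+q}\cdot\frac{\sigma^2}{\tau^2}\cdot\frac{\rho^2}V.
$$

The first factor is at most one, and so is the second by part a. ∎
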